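# Spectral Dissection of Factored Residuals: Nearly Tight Matrix-Vector Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Parshakova, Hastie and Boyd fit a multilevel factor model with a known hierarchy at linear cost per iteration, and leave open whether the hierarchy can be constructed at similar cost. The obstacle is a Fiedler vector of the graph whose weights are the squared entries of a factored $n\times n$ residual $R$. We determine, up to logarithmic factors, how many products with $R$ this step needs.

For small $\epsilon$, we give an example of rank at most $\rho$ on which any adaptive randomized method that sees $R$ only through products needs $\Omega(\min\{\epsilon^{-2},\rho/\log n\})$ of them to minimize the Rayleigh quotient within a factor $1+\epsilon$. We then show that $\tilde O(\epsilon^{-2})$ products suffice for every symmetric $R$, with an additive tolerance that enters the cost only through its logarithm. For $N$ samples and multilevel low rank (MLR) rank $r$, the method takes $\tilde O(n(N+r)/\epsilon^2)$ arithmetic operations and $\tilde O(n)$ extra storage. The logarithmic factors are large, so this is a complexity result rather than a practical method.

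## 1 Introduction

A multilevel factor model attaches factors to the groups in a hierarchy of $n$ features. Parshakova, Hastie and Boyd [1] fit it in time linear in $n$ per iteration when the hierarchy is given. They propose constructing the hierarchy at nearly linear cost as future work, and single out spectral dissection as the difficult step. This step splits a group using the Laplacian whose edge weights are the squared entries of a residual matrix. Products with the residual are cheap, but squaring its entries can square its rank.

In this paper we show how far the linear cost extends to this step. It extends, up to logarithmic factors, at every fixed relative accuracy. At high accuracy, a method based on products needs nearly as many of them as it would take to recover the entire residual.

### 1.1 Prior work

**Hierarchy construction.** Nested spectral dissection for MLR matrices was introduced in [2], where the residual is stored as a dense matrix. We study its eigenvector computation.

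**Elementwise squares.** The identity $(R\circ R)x=\operatorname{diag}(R\operatorname{diag}(x)R)$ avoids dense storage; see, e.g., [3]. For a factored matrix of rank $\rho$ it costs $O(n\rho^2)$ operations with ordinary matrix multiplication. The usual Lanczos guarantee multiplies this by about $\sqrt{\lambda_{\max}/(\epsilon\lambda_2)}$ iterations, where $\lambda_{\max}$ and $\lambda_2$ are eigenvalues of the Laplacian. Stochastic diagonal estimation [4] is cheaper per product, but its error scales with the vertex degrees, which can be far larger than $\lambda_2$. Spectral guarantees for polynomial kernel sketches [5] depend on the statistical dimension of the kernel.

**Implicit graphs.** Kernel graphs can be sparsified without being formed. The bound for inner product graphs in [6] is polynomial in the dimension, and the bounds in [7] are polynomial in the inverse of the smallest weight. Sparsifiers can also be recovered from sketches of the incidence matrix [8], or in $\tilde O(n^2)$ time from exact products with the Laplacian [9]. Products with $R$ provide neither kind of access. To our knowledge, no earlier method for our problem has cost both nearly linear in $n\rho$ and polylogarithmic in $\lambda_{\max}/\lambda_2$.

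**Lower bounds.** Matrix-vector complexity is studied in [10, 11, 12], and we use the Gaussian conditioning argument common in that work. By [12], one Rayleigh quotient of our Laplacian can be estimated with $O(1/\epsilon)$ products. Our example shows that minimizing the quotient is quadratically harder.

**Techniques.** We borrow expander decomposition from [13], PageRank vectors from [14], and randomly shifted grids from [15]. Assigning an edge to the last partition that cuts it is adapted from [16]; we need a smooth version of this idea. Our final iteration is a preconditioned form of Oja's method [17].

### 1.2 Our contribution

1. We construct a residual of rank at most $\rho$ for which spectral dissection to small relative error $\epsilon$ needs $\Omega(\min\{\epsilon^{-2},\rho/\log n\})$ products.
2. From polylogarithmically many products, we construct an explicit sparse preconditioner for the slightly regularized Laplacian. Its quality is polylogarithmic.
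3. We use it to compute an approximate Fiedler vector with $\tilde O(\epsilon^{-2})$ products and nearly linear storage. Together with direct recovery of $R$, this matches the lower bound up to logarithmic factors.

## 2 Spectral dissection

### 2.1 Residual graph

A *graph* is a symmetric nonnegative matrix $A$ with zero diagonal. Its Laplacian $L(A)$ is defined by
$$x^TL(A)x=\sum_{i<j}A_{ij}(x_i-x_j)^2 .$$
Thus $\operatorname{Tr}L(A)=\mathbf 1^TA\mathbf 1$. We write $\circ$ for the elementwise product, $\le$ for elementwise inequality, and $\preceq$ for the semidefinite order.

Let $R\in\mathbf R^{n\times n}$ be symmetric, with $n\ge2$. Its *residual graph* has weights $W_{ij}=R_{ij}^2$ for $i\ne j$. We put $L=L(W)$ and denote its second smallest eigenvalue by $\lambda_2$.

In the application, $R$ is a principal block of $Y^TY/N-\Sigma$, where $Y$ holds $N$ samples and $\Sigma$ has MLR rank $r$. For a block of $n$ features, a product with $R$ costs $O(n(N+r))$ operations.

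**Example.** Take three equal groups, with $R_{ij}=1$ within groups and tiny entries between them. Every degree is about $n/3$, yet the tiny entries alone decide which group is cut off. An error proportional to the degrees hides this decision, so we ask for relative accuracy.

### 2.2 Partition notation

For a vector $b>0$ and a partition $\mathcal P$ of the features into cells, define the matrix $V(b,\mathcal P)$ by
$$x^TV(b,\mathcal P)x=\sum_{S\in\mathcal P}\min_{c}\sum_{i\in S}b_i(x_i-c)^2 .$$
It is the Laplacian with weights $b_ib_j/\sum_{l\in S}b_l$ inside each cell $S$. It is also a Schur complement of a Laplacian with only $n$ edges, obtained by joining each $i$, with weight $b_i$, to an auxiliary vertex for its cell.

If $A\mathbf 1\le b$ and every edge of $A$ lies inside a cell, then
$$L(A)\preceq 2V(b,\mathcal P),\tag{1}$$
because $(x_i-x_j)^2\le2(x_i-c)^2+2(x_j-c)^2$.

### 2.3 Problem setting

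An *$(\epsilon,\zeta)$-Fiedler vector* is a unit vector $x\perp\mathbf 1$ with
$$x^TLx\le(1+\epsilon)\lambda_2+\zeta\operatorname{Tr}L .$$
A *product* is an evaluation $u\mapsto Ru$, where $u$ may depend on earlier results. We work in exact real arithmetic, with square roots, floors, and uniform and Gaussian sampling at unit cost.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $C\log n\le\rho\le n$, $0<\epsilon\le c$, and $0\le\zeta\le\epsilon/n$. Suppose a method accesses $R$ only through products and, for every symmetric $R$ of rank at most $\rho$, returns an $(\epsilon,\zeta)$-Fiedler vector with probability at least $2/3$. Then in the worst case it uses at least
$$c\min\{\epsilon^{-2},\ \rho/\log n\}$$
products.

For the upper bound put $\ell=\log(n/(\epsilon\zeta))$. The notation $\tilde O$ hides fixed powers of $\ell$.

**Theorem 2.** Let $\epsilon,\zeta\in(0,1/2]$. There is a randomized method that, for every symmetric $R$, returns an $(\epsilon,\zeta)$-Fiedler vector with probability at least $0.9$. It uses $\tilde O(\epsilon^{-2})$ products, $\tilde O(n\epsilon^{-2})$ further operations, and $\tilde O(n)$ storage.

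For a multilevel factor model, the total is $\tilde O(n(N+r)/\epsilon^2)$ operations.

*Remark 1.* If $R$ has rank at most $\rho$ and $\Omega\in\mathbf R^{n\times\rho}$ is Gaussian, then $R=R\Omega(\Omega^TR\Omega)^\dagger(R\Omega)^T$ almost surely. So $\rho$ products determine $R$. In the range of Theorem 1, with $\zeta=\epsilon/n$, the optimal number of products is therefore $\min\{\rho,\epsilon^{-2}\}$ up to powers of $\log n$.

## 3 Lower bound

In this section we prove Theorem 1.

### 3.1 A hard residual

Put $p=\lfloor\rho/3\rfloor$ and $m=n-p\ge2p$. For a large constant $C_1$, let
$$\eta=\max\{\epsilon,\ C_1\sqrt{(\log n)/p}\},\qquad \Delta=20\eta .$$
We choose the constants in Theorem 1 so that $2/n\le\eta\le1/100$ and $m\ge10$. Consider
$$R=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad X\in\mathbf R^{m\times p},$$
which has rank at most $2p\le\rho$. Under the law $\mathbf P_0$, the entries of $X$ are independent standard Gaussians. The law $\mathbf P_i$, for $i=1,\ldots,m$, is the same except that the entries in row $i$ have variance $1-\Delta$. We show that an approximate Fiedler vector reveals $i$.

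**Expected Laplacian.** Fix $i$ and let $\bar L=\mathbf E_iL$. Given $x$, subtract the mean of its last $p$ entries from all its entries, and call the result $x'$. Then
$$x^T\bar Lx=p\sum_{j\le m}(x'_j)^2-p\Delta(x'_i)^2+(m-\Delta)\sum_{j>m}(x'_j)^2 .\tag{2}$$
This is at least $\frac12x'^TD_0x'$, where $D_0=\operatorname{blkdiag}(pI_m,mI_p)$.

**Concentration.** With probability at least $0.95$, the following three bounds hold. The first $m$ degrees are within $O(\sqrt{p\log n})$ of their means. The other degrees are within $O(\sqrt{m\log n})$ of theirs. Finally, $\|X\circ X-\mathbf E_i(X\circ X)\|=O(\sqrt m)$.

The first two are chi-squared tail bounds. The third follows from Markov's inequality and [19]: an $m\times p$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt m+\sqrt p)$.

Both Laplacians annihilate $\mathbf 1$, so on this event
$$|x^T(L-\bar L)x|\le O\big(\sqrt{(\log n)/p}\big)\,x'^TD_0x' .$$
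For $C_1$ large, this gives $(1-\eta)\bar L\preceq L\preceq(1+\eta)\bar L$.

**Recovering the row.** The test vector $e_i-\mathbf 1/n$ shows that $\lambda_2(\bar L)\le(1+\eta)(1-\Delta)p$. Also $\zeta\operatorname{Tr}L\le3\eta p$. Hence every $(\epsilon,\zeta)$-Fiedler vector satisfies
$$x^T\bar Lx\le\frac{(1+\eta)^3(1-\Delta)+3\eta}{1-\eta}\,p\le(1-\Delta+8\eta)p=(1-0.6\Delta)p .$$
On the other hand, $\|x'\|\ge\|x\|=1$ and $m-\Delta\ge p$, so (2) gives
$$x^T\bar Lx\ge p\left(1-\Delta\,(x'_i)^2/\|x'\|^2\right).$$
Thus $(x'_i)^2\ge0.6\|x'\|^2$, and $i$ indexes the largest entry of $|x'|$. A method as in Theorem 1 therefore identifies $i$ with probability at least $0.6$ under each $\mathbf P_i$.

### 3.2 Information in the products

Suppose the method uses at most $Q$ products. If $Q\ge p$, then $Q\ge\eta^{-2}$ and we are done. Assume $Q<p$, and fix the method's random seed.

Each product reveals one vector $Xv$ and one vector $X^Tu$. By supplying extra responses at the end, we may assume that the $u$'s and the $v$'s each span a space of dimension exactly $Q$. Let $\Pi_u$ and $\Pi_v$ be the orthogonal projections onto these spaces.

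Each response is a linear function of $X$, selected using earlier responses. Conditioning a standard Gaussian on such a function leaves its orthogonal component standard Gaussian. By induction, under $\mathbf P_0$ and given the transcript, $X$ has the law of
$$\bar X+(I-\Pi_u)X'(I-\Pi_v),$$
where $\bar X$ is determined by the transcript and $X'$ is a fresh Gaussian matrix. So row $X_i$ is conditionally Gaussian, with mean $\bar X_i$ and covariance $(1-w_i)(I-\Pi_v)$, where $w_i=(\Pi_u)_{ii}$. From $\mathbf E_0\|X_i\|^2=p$ we get
$$\mathbf E_0\|\bar X_i\|^2=Q+(p-Q)\mathbf E_0w_i .\tag{3}$$

Put $\omega=\Delta/(1-\Delta)\le25\eta$. The density of $\mathbf P_i$ relative to $\mathbf P_0$ is $(1+\omega)^{p/2}e^{-\omega\|X_i\|^2/2}$. The likelihood ratio of the transcript is the conditional expectation of this density. Evaluating the Gaussian integral shows that it is at least
$$(1+\omega)^{p/2}\,\big(1+\omega(1-w_i)\big)^{-(p-Q)/2}\,e^{-\omega\|\bar X_i\|^2/2}.$$

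Let $\mathrm{KL}_i$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)$ between the laws of the transcript. Taking logarithms and using (3),
$$
\begin{aligned}
2\,\mathrm{KL}_i&\le Q\big(\omega-\log(1+\omega)\big)+(p-Q)\,\mathbf E_0\left[\omega w_i+\log\left(1-\frac{\omega w_i}{1+\omega}\right)\right]\\
&\le\omega^2\left(Q/2+p\,\mathbf E_0w_i\right).
\end{aligned}
$$
Since $\sum_iw_i=Q$ and $m\ge2p$, the average of $\mathrm{KL}_i$ over $i$ is at most $\omega^2Q/2$.

By the Pinsker and Jensen inequalities, the average probability of identifying $i$ is at most $1/m+\omega\sqrt Q/2$. This holds for every seed. Comparing with $0.6$ gives $Q\ge\omega^{-2}\ge1/(625\eta^2)$, which proves Theorem 1. ∎

## 4 Preconditioner

We build the preconditioner in rounds. Each round uses an embedding of the features to suppress the part of the graph that is already accounted for, so that products can detect what remains.

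Let $C$ be a sufficiently large constant, and set
$$q=\lceil C\ell^2\rceil,\quad T=\lceil C\ell\rceil,\quad h=\frac1{4qT},\quad\delta=\frac{h^2}{3\cdot10^5\,qT},\quad\tau=\left(\frac{3000\,q^2T}{\delta}\right)^2 .$$
*High probability* means failure probability $e^{-C'\ell}$, where $C'$ can be made as large as needed. We use $\tilde O(1)$ such events, so they hold together with probability at least $0.99$.

**Laplacian solver.** We use the following result [18]. Let $S\succ0$ be a Laplacian plus a nonnegative diagonal, with $\tilde O(n)$ nonzeros. With high probability, one can construct a symmetric linear operator between $S^{-1}/2$ and $2S^{-1}$. Constructing, storing and applying it each cost $\tilde O(n)$. Preconditioned iteration then solves systems in $S$ to relative accuracy $e^{-O(\ell)}$ at cost $\tilde O(n)$.

### 4.1 Masked products

For a vector $z$, write $[z,R]=\operatorname{diag}(z)R-R\operatorname{diag}(z)$. This matrix has entries $R_{ij}(z_i-z_j)$, and applying it takes two products.

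For $Z\in\mathbf R^{n\times q}$, with rows $z_i$ and columns $z^k$, define the *masked graph*
$$A(Z)_{ij}=h^{-2}W_{ij}\|z_i-z_j\|^2 .$$

**Lemma 1.** Let $x\ge0$ and $0<\nu\le1$. With high probability, $\tilde O(\nu^{-2})$ products give every entry of $A(Z)x$ within a factor $e^{\pm\nu}$.

*Proof.* For independent standard Gaussian vectors $g^k$, entry $i$ of $h^{-1}\sum_k[z^k,R](\sqrt x\circ g^k)$ is a centered Gaussian with variance $(A(Z)x)_i$. Average its square over $O(\ell\nu^{-2})$ draws and apply the chi-squared tail bound. ∎

### 4.2 Embedding a graph

Let $A$ be a graph, $b>0$, and $B=\operatorname{diag}(b)$. Draw vectors $\xi^1,\ldots,\xi^q$ with independent entries $\min\{\theta/U,4n\}$, where $U$ is uniform on $(0,1)$. Choose $\theta=\Theta(1/\ell)$ so that their mean, $\theta(1+\log(4n/\theta))$, is at most $1/16$. Put
$$u^k=(B+L(A))^{-1}B\xi^k .$$
An *embedding of $(A,b)$* is any $Z\in[0,8]^{n\times q}$ whose columns satisfy
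$$\|z^k-8\min\{u^k,1\}\|_\infty\le\nu,\qquad\text{where }\ \nu\le\tfrac12,\quad\nu^2\operatorname{Tr}L(A)\le\mathbf 1^Tb .\tag{4}$$

A *grid partition* of $Z$ groups the features by the value of $\lfloor z_i+s\rfloor$, for a shift $s\in[0,1)^q$.

**Lemma 2.** Let $Z$ be an embedding of $(A,b)$.

(a) Every column satisfies $(z^k)^TL(A)z^k\le36\,\mathbf 1^Tb$.

(b) With high probability, every grid partition $\mathcal P$ of $Z$ satisfies $V(b,\mathcal P)\preceq128L(A)$.

The proof is in §A.1.

### 4.3 Smooth partitions

Let $\chi(t)=\kappa\min\{1,\operatorname{dist}(t,\mathbf Z)/h\}$, with $\kappa$ chosen so that $\int_0^1\chi^2=1$. Since $\kappa^2\le1/(1-2h)$, we have
$$\kappa^{2qT}\le2 .\tag{5}$$

Given $Z\in[0,8]^{n\times q}$, draw a uniform shift $s$ and form its grid partition $\mathcal P$. Give each cell an independent random sign. Define
$$a_i=\prod_{k=1}^q\chi(z_i^k+s_k),\qquad\psi_i=a_i\cdot(\text{sign of the cell containing }i).$$
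We call $(\mathcal P,\psi)$ a *smooth partition* of $Z$. Its kernel $K$ and mask $M$ are
$$K_{ij}=\mathbf E\,\psi_i\psi_j=\mathbf E\big[a_ia_j\,1\{i,j\text{ share a cell}\}\big],\qquad M_{ij}=1-K_{ij}.$$
We have $K_{ii}=1$, $0\le K_{ij}\le1$, and $M_{ij}=\frac12\mathbf E(\psi_i-\psi_j)^2$.

The kernel is a product of $q$ one-dimensional kernels. In one dimension, $\chi$ with arbitrary signs on the unit intervals is $(\kappa/h)$-Lipschitz, because $\chi$ vanishes at the integers. So the $k$th factor lies in $[0,1]$ and is at least $1-h^{-2}(z_i^k-z_j^k)^2$. It follows that $M_{ij}\le h^{-2}\|z_i-z_j\|^2$, and hence
$$W\circ M\le A(Z)\le64\,q\,h^{-2}\,W .\tag{6}$$

### 4.4 Constructing the preconditioner

We construct $Z_0,\ldots,Z_T$. Write $A_t=A(Z_t)$, and let $K_t$ and $M_t$ be the kernel and mask of $Z_t$. These $n\times n$ matrices are never formed.

Row $i$ of $Z_0$ holds the binary digits of $i$, padded with zeros. Its grid partitions consist of singletons, so $K_0=I$. Use Lemma 1 to find $v_0$ between $\mathbf 1^TA_0\mathbf 1$ and twice that value. If $v_0=0$, then $L=0$ and there is nothing to do. Otherwise put $v_t=2^{-t}v_0$ and $H_0=0$.

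**Method.** For $t=1,\ldots,T$, write $A=A_{t-1}$ and $v=v_{t-1}$, and perform the following steps.

1. Compute $d^t$ with $A\mathbf 1+(v/n)\mathbf 1\le d^t\le2A\mathbf 1+(v/n)\mathbf 1$.
2. Compute an embedding of $(A,d^t/\tau)$, and let $\mathcal C_t$ be its grid partition for a uniform shift. Put $H_t=H_{t-1}+V(d^t,\mathcal C_t)$.
3. Let $c_i$ be the weight in $A$ from $i$ to the other cells of $\mathcal C_t$. Compute $\hat c$ with $c\le\hat c\le2qc$, and put $b^t=\hat c+\delta d^t$.
4. Let $Z_t$ be an embedding of the graph with Laplacian $H_t$, with weights $b^t$.

Step 1 uses Lemma 1. For step 3, label the cells in binary. For each of the at most $q$ bits, apply Lemma 1 to the indicators of the two sides. This overestimates, within a factor two, the weight from each feature to the opposite side. Summing over the bits gives $\hat c$.

The two embeddings are computed in §A.2. Altogether the method uses $\tilde O(1)$ products and $\tilde O(n)$ operations and storage.

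**Lemma 3.** With probability at least $0.98$, the following hold for $t=1,\ldots,T$.

(a) $\mathbf 1^TA_t\mathbf 1\le v_t$.

(b) $L\preceq514\,t\,H_t+L(W\circ M_t)$.

(c) $H_t\preceq2^{13}\,t\,\tau q\,h^{-2}L$.

(d) $V(d^t,\mathcal P)\preceq128\,\delta^{-1}H_t$ for every grid partition $\mathcal P$ of $Z_t$.

*Proof.* Statements (a)–(c) hold for $t=0$. Assume them for $t-1$, so that $v\le\mathbf 1^Td^t\le3v$.

Lemma 2(b) gives $V(d^t,\mathcal C_t)\preceq128\tau L(A)$, and then (6) gives (c). Statement (d) follows from Lemma 2(b) and $b^t\ge\delta d^t$.

We next bound $b^t$. A uniform shift separates two points with probability at most their $\ell_1$ distance. The Cauchy–Schwarz inequality and Lemma 2(a), applied to each coordinate of the embedding in step 2, give
$$\mathbf E\,\mathbf 1^Tc\le q\sqrt{v\cdot216v/\tau}\le15qv/\sqrt\tau .$$
Except with probability $1/(100T)$, we therefore have $\mathbf 1^T\hat c\le3000q^2Tv/\sqrt\tau=\delta v$. Thus
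$$\mathbf 1^Tb^t\le4\delta v .\tag{7}$$

Split $W\circ M_{t-1}$ into the edges inside cells of $\mathcal C_t$ and the remaining graph $E$. By (6), the first part has degrees at most $d^t$. The second satisfies $E\mathbf 1\le b^t$ and $E\le W$. From (1) and the induction hypothesis,
$$L\preceq\big(514(t-1)+2\big)H_t+L(E).\tag{8}$$

Now write $E=E\circ K_t+E\circ M_t$. By (5), an entry of $K_t$ is at most twice the probability that the two features share a cell. So (1) and Lemma 2(b) give
$$L(E\circ K_t)\preceq4\,\mathbf E\,V(b^t,\mathcal P)\preceq512H_t,$$
where the expectation is over grid partitions of $Z_t$. Since $E\circ M_t\le W\circ M_t$, statement (b) follows from (8).

Finally, apply (8) to a column $z$ of $Z_t$. Lemma 2(a) gives $z^TH_tz\le36\,\mathbf 1^Tb^t$. Its entries lie in $[0,8]$, so $z^TL(E)z\le32\,\mathbf 1^Tb^t$. Hence $z^TLz\le36\cdot514\,T\,\mathbf 1^Tb^t$. Using (7) and the definition of $\delta$,
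$$\mathbf 1^TA_t\mathbf 1=2h^{-2}\sum_k(z^k)^TLz^k\le148032\,qTh^{-2}\delta v\le v/2 .$$
This proves (a). A union bound over the rounds completes the proof. ∎

*Remark 2.* Each term added to $H_t$ is compared directly with the true graph. The losses in (b) and (c) therefore add across rounds and do not multiply.

Put $\gamma=v_T$. Since $v_0\le2qh^{-2}\operatorname{Tr}L$, our choice of $T$ gives $\gamma\le\zeta\operatorname{Tr}L/4$. Define
$$P=H_T+\gamma I,\qquad\tilde L=L(W\circ K_T)+2\gamma I .$$
By (6) and Lemma 3(a), $L(W\circ M_T)\preceq\gamma I$. Together with Lemma 3(b) and (c), this gives
$$L+\gamma I\preceq\tilde L\preceq L+2\gamma I,\qquad P/\beta\preceq\tilde L\preceq\beta P,\tag{9}$$
for a known $\beta=\tilde O(1)$. Also $\operatorname{Tr}H_T\le6v_0$, so $P$ has condition number $e^{O(\ell)}$.

## 5 Efficient computation

In this section we condition on the success of the construction and prove Theorem 2. We write $\|x\|_P^2=x^TPx$.

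### 5.1 Unbiased products

The embeddings also let us estimate $\tilde Lx$, with an error that is controlled in the norm defined by the preconditioner.

**Lemma 4.** There is a random matrix $\hat L$ that maps $\mathbf 1^\perp$ to itself and satisfies
$$\mathbf E\hat L=\tilde L,\qquad\mathbf E\|\hat Lx\|_{P^{-1}}^2\le\beta\|x\|_P^2\quad\text{for all }x,\tag{10}$$
after enlarging $\beta=\tilde O(1)$. Drawing and applying it takes $O(T)$ products and $\tilde O(n)$ operations.

*Proof.* Since $K_0=I$, telescoping gives
$$W\circ K_T=\sum_{t=1}^TW\circ M_{t-1}\circ K_t\circ\cdots\circ K_T .\tag{11}$$
Draw independent smooth partitions $(\mathcal P_t,\psi^t)$ of $Z_0,\ldots,Z_T$, and a standard Gaussian vector $g$. For $t\ge1$, put $\phi^t=\psi^t\circ\cdots\circ\psi^T$ and
$$S^t_{ij}=\tfrac12(\psi_i^{t-1}-\psi_j^{t-1})^2\phi_i^t\phi_j^t,\qquad y^t=\big((R\circ S^t)g\big)\circ\big([x,R]g\big).$$
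Expanding the square shows that $(R\circ S^t)g$ takes three products.

Center $y^t$ on each cell $S\in\mathcal P_t$ by setting
$$\bar y_i^t=y_i^t-d_i^t\,\frac{\sum_{j\in S}y_j^t}{\sum_{j\in S}d_j^t},\qquad i\in S .$$
Define $\hat Lx=2\gamma x+\sum_t\bar y^t$. This is linear in $x$, and each $\bar y^t$ is orthogonal to $\mathbf 1$.

*Mean.* Averaging $y_i^t$ over $g$ gives $\sum_jW_{ij}S^t_{ij}(x_i-x_j)$. Condition on the shift that defines $\mathcal P_t$. Averaging over the signs removes every pair in different cells, so the conditional mean of $y^t$ sums to zero on each cell. Centering therefore leaves this mean unchanged. By independence, $\mathbf ES^t=M_{t-1}\circ K_t\circ\cdots\circ K_T$, and (11) gives $\mathbf E\hat L=\tilde L$.

*Second moment.* By (5), $(\psi_i^t)^2\le2$ and $(\phi_i^t)^2\le2$. Hence $\mathbf E(S^t_{ij})^2\le16(M_{t-1})_{ij}$. For fixed vectors $a$ and $a'$ we have $\mathbf E(a^Tg)^2(a'^Tg)^2\le3\|a\|^2\|a'\|^2$. With (6), this gives
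$$\mathbf E(y_i^t)^2\le48\,d_i^t\sum_jW_{ij}(x_i-x_j)^2,\qquad\text{so}\qquad\mathbf E\sum_i(y_i^t)^2/d_i^t\le96\,x^TLx .$$

For any $u$, we have $u^T\bar y^t=\sum_i(u_i-\bar u_i)y_i^t$, where $\bar u_i$ is the $d^t$-weighted mean of $u$ on the cell of $i$. By the Cauchy–Schwarz inequality and Lemma 3(d),
$$(u^T\bar y^t)^2\le128\,\delta^{-1}\|u\|_P^2\sum_i(y_i^t)^2/d_i^t .$$
Maximizing over $\|u\|_P=1$ gives $\mathbf E\|\bar y^t\|_{P^{-1}}^2=O(\delta^{-1})\,x^TLx$. There are $T$ such terms. Since $L\preceq\beta P$ and $\|2\gamma x\|_{P^{-1}}\le2\|x\|_P$, the bound (10) follows. ∎

### 5.2 Eigenvector iteration

From now on all operators act on $\mathbf 1^\perp$. The matrix $P$ is a Schur complement of a sparse matrix (§2.2), so $P^{-1}$ is a block of that matrix's inverse. We take the corresponding block of the solver's operator, compress it to $\mathbf 1^\perp$, and rename its inverse $P$. We can now apply $P^{-1}$ exactly in $\tilde O(n)$ operations. The bounds (9) and (10) still hold after multiplying $\beta$ by four.

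Let $\mu_*$ be the smallest eigenvalue of $\tilde L$ on $\mathbf 1^\perp$, and put $\eta=\epsilon/10$. For a target value $\mu$, a *trial* starts from a standard Gaussian $x_0\in\mathbf 1^\perp$ and iterates
$$x_{j+1}=x_j+\alpha P^{-1}(\mu I-\hat L_j)x_j,\qquad j=0,\ldots,J-1,\tag{12}$$
with independent copies $\hat L_j$. It returns $x_j$ for a uniformly random $j<J$.

**Lemma 5.** There are $J=\tilde O(\epsilon^{-2})$ and $\alpha>0$ with the following property. If $e^\eta\mu_*\le\mu\le8\beta\lambda_{\min}(P)$, then with probability at least $0.4$ a trial returns $x$ with $x^T\tilde Lx<\mu\|x\|^2$.

The proof is in §A.3.

**Testing a target.** Run $O(\ell)$ trials. Estimate $x^TLx/\|x\|^2$ for each nonzero output within a factor $e^{\pm\eta}$, using Lemma 1 with $x$ as the only nonzero column of $Z$. Accept $\mu$ if some estimate is at most $e^\eta\mu$.

With high probability, every target in the range of Lemma 5 is accepted. Moreover, acceptance supplies a vector with Rayleigh quotient at most $e^{2\eta}\mu$.

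**Searching over targets.** With high probability, $O(\ell)$ power iterations on $P^{-1}$ give a number $\hat p$ between $\lambda_{\min}(P)$ and $2\lambda_{\min}(P)$. By (9),
$$\hat p/(2\beta)\le\mu_*\le\beta\hat p .$$
Consider the geometric grid with ratio $e^\eta$ that starts at $\hat p/(2\beta)$ and stops on first reaching $2\beta\hat p$. All its points are at most $8\beta\lambda_{\min}(P)$, and the last is at least $e^\eta\mu_*$.

In $O(\ell)$ tests, bisection finds an accepted point that is either the first point or follows a rejected one. This point is at most $e^{2\eta}\mu_*$. The associated vector, after normalization, satisfies
$$x^TLx\le e^{4\eta}\mu_*\le(1+\epsilon)(\lambda_2+2\gamma)\le(1+\epsilon)\lambda_2+\zeta\operatorname{Tr}L .$$

The trials and tests use $\tilde O(\epsilon^{-2})$ products and $\tilde O(n\epsilon^{-2})$ further operations. We store only the embeddings, the weights, the sparse preconditioner, and $\tilde O(1)$ working vectors. This proves Theorem 2. ∎

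## 6 Conclusion

At fixed relative accuracy and inverse polynomial additive tolerance, the eigenvector step of spectral dissection has cost nearly linear in the size of the factored residual. For methods based on products, the dependence $\epsilon^{-2}$ cannot be improved beyond logarithmic factors until it nearly reaches the rank.

Our lower bound does not cover methods that inspect the factors directly. We also make no claim about the statistical quality of the resulting hierarchy. Reducing the logarithmic factors enough to obtain a practical method remains open.

## A Auxiliary derivations

### A.1 Proof of Lemma 2

Let $\Pi=(B+L(A))^{-1}B$. It is nonnegative, because $B+L(A)$ is a nonsingular M-matrix. Its rows sum to one, and $B\Pi$ is symmetric.

**Energy.** Let $u=\Pi\xi$ with $\xi\ge0$, and put $w=\min\{u,1\}$. Clipping gives $(w_i-w_j)^2\le(w_i-w_j)(u_i-u_j)$. Since $L(A)u=B(\xi-u)$,
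$$w^TL(A)w\le(w-\mathbf 1)^TL(A)u=\sum_ib_i(1-u_i)_+(u_i-\xi_i)\le\mathbf 1^Tb/4 .$$
By (4), the corresponding column $z$ satisfies
$$z^TL(A)z\le2\cdot64\,w^TL(A)w+4\nu^2\operatorname{Tr}L(A)\le36\,\mathbf 1^Tb .$$
This proves (a).

**Separation.** Call $i$ and $j$ *far* if $\sum_l\min\{\Pi_{il},\Pi_{jl}\}<1/16$. For a far pair, let
$$S=\{l\mid\Pi_{il}\ge4\Pi_{jl},\ \Pi_{il}\ge1/(2n)\}.$$
The indices violating the first condition carry less than $1/4$ of the mass of row $i$. Those violating the second carry less than $1/2$. So $\sum_{l\in S}\Pi_{il}\ge1/4$.

For $l\in S$, consider the event
$$1\le\Pi_{il}\xi_l\le2\qquad\text{and}\qquad\sum_{l'\ne l}(\Pi_{il'}+\Pi_{jl'})\xi_{l'}\le1/4 .$$
The two conditions are independent. The first has probability at least $\theta\Pi_{il}/2$. The second has probability at least $1/2$, by Markov's inequality. These events are disjoint for different $l$, so one of them occurs with probability at least $\theta/16$.

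When one occurs, $u_i\ge1$ and $u_j\le3/4$. By (4), the corresponding coordinates of $z_i$ and $z_j$ differ by at least $2-2\nu\ge1$. There are $q$ independent columns. Hence, except with probability $n^2e^{-q\theta/16}$, no far pair shares a cell in any grid partition.

**Variance in a cell.** Fix $x$ and put $f_i=\sum_l\Pi_{il}(x_i-x_l)^2$. If $i$ and $j$ are not far, then
$$(x_i-x_j)^2/16\le2\sum_l\min\{\Pi_{il},\Pi_{jl}\}\big((x_i-x_l)^2+(x_j-x_l)^2\big)\le2(f_i+f_j).$$
In each cell, take $c=x_j$ for the member $j$ with the smallest $f_j$. Then $(x_i-c)^2\le64f_i$ throughout the cell, and
$$x^TV(b,\mathcal P)x\le64\sum_ib_if_i=128\,x^T(B-B\Pi)x .$$
Finally,
$$x^T(B-B\Pi)x=\min_y\big\{(x-y)^TB(x-y)+y^TL(A)y\big\}\le x^TL(A)x .$$
This proves (b). ∎

### A.2 Computing the embeddings

**Step 2.** Here $b=d^t/\tau$ and $\operatorname{Tr}L(A)\le v\le\mathbf 1^Td^t$, so $\nu=\tau^{-1/2}$ satisfies (4). Starting from zero, run the iteration
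$$u\leftarrow(b\circ\xi+Au)/(b+A\mathbf 1),$$
with elementwise division. Its fixed point is $\Pi\xi$. It contracts the maximum norm by a factor at most $\tau/(1+\tau)$, and the initial error is at most $4n$. So $J_0=O(\tau\ell)$ exact steps give error at most $\nu/16$.

All iterates are nonnegative. We can therefore use Lemma 1 to evaluate $Au$ and $A\mathbf 1$ within factors $e^{\pm\nu/(32J_0)}$. By induction, the computed final iterate is within a factor $e^{\pm\nu/16}$ of the exact one in every entry. After clipping at one, this is an additive error of at most $\nu/16$. Multiplying by eight gives (4). The cost is $\tilde O(1)$ products and $\tilde O(n)$ operations.

**Step 4.** The matrix $\operatorname{diag}(b^t)+H_t$ is a Schur complement of an explicit positive definite Laplacian plus diagonal, with $O(nT)$ nonzeros. All its edge weights, and all entries of $b^t$, are within a factor $e^{O(\ell)}$ of $v_0$. So solves with relative accuracy $e^{-O(\ell)}$ give (4). They take $\tilde O(n)$ operations and no products.

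### A.3 Proof of Lemma 5

Put $\hat G=P^{-1}(\mu I-\hat L)$ and $G=\mathbf E\hat G$. By (10) and the upper bound on $\mu$,
$$\mathbf E\|\hat Gx\|_P^2\le\sigma^2\|x\|_P^2,\qquad\sigma^2=130\beta^2 .$$
The operator $G$ is self-adjoint in the $P$ inner product. Its largest eigenvalue is
$$\lambda=\max_{x\ne0}\frac{\mu\|x\|^2-x^T\tilde Lx}{\|x\|_P^2}.$$
Taking $x$ to be an eigenvector of $\tilde L$ for $\mu_*$ gives $\lambda\ge\eta/\beta$. Also $\lambda\le\sigma$.

For a large constant $C_2$, choose
$$J=\lceil(C_2\ell\beta\sigma/\eta)^2\rceil,\qquad\alpha=1/(10\sigma\sqrt J).$$
Then $J\alpha^2\sigma^2=0.01$, $\alpha\lambda\le0.1$, and $\alpha\lambda J\ge C_2\ell/10$.

Call an iterate *good* if $x_j^T\tilde Lx_j<\mu\|x_j\|^2$, and let $J_+$ count the good iterates with $j<J$. We show that the iterates must grow, and that they can grow appreciably only at good steps.

**Upper bound on growth.** Expanding (12) gives
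$$\mathbf E\big[\|x_{j+1}\|_P^2\mid x_0,\ldots,x_j\big]\le\big(1+2\alpha\lambda\,1\{x_j\text{ good}\}+\alpha^2\sigma^2\big)\|x_j\|_P^2 .\tag{13}$$
Iterating, we get $\mathbf E[\|x_J\|_P^2e^{-2\alpha\lambda J_+}]\le e^{0.01}\operatorname{Tr}P$. So with probability at least $0.95$,
$$\|x_J\|_P^2\le21\operatorname{Tr}(P)\,e^{2\alpha\lambda J_+}.\tag{14}$$

**Lower bound on growth.** Write $x_J=\Gamma x_0$, where the random matrix $\Gamma$ is independent of $x_0$. Let $u$ be an eigenvector of $G$ for $\lambda$, with $\|u\|=1$. Then $\mathbf E\Gamma u=(1+\alpha\lambda)^Ju$. Applying (13) to the iteration started at $u$ gives
$$\mathbf E\|\Gamma u\|_P^2\le e^{0.01}(1+\alpha\lambda)^{2J}\|u\|_P^2 .$$
By Chebyshev's inequality, $\|\Gamma u\|_P\ge\frac12(1+\alpha\lambda)^J\|u\|_P$ with probability at least $0.95$.

Write $x_0=gu+x^\perp$, where $g$ is a standard Gaussian scalar independent of $x^\perp$. Given $\Gamma$ and $x^\perp$, there is a number $g_0$ such that $\|\Gamma x_0\|_P\ge|g-g_0|\,\|\Gamma u\|_P$. We have $|g-g_0|\ge0.1$ with probability at least $0.92$. Thus, with probability at least $0.87$,
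$$\|x_J\|_P^2\ge\frac{\lambda_{\min}(P)}{400}(1+\alpha\lambda)^{2J}\ge\frac{\lambda_{\min}(P)}{400}\,e^{1.6\alpha\lambda J}.\tag{15}$$

With probability at least $0.8$, both (14) and (15) hold. Since $\operatorname{Tr}(P)/\lambda_{\min}(P)=e^{O(\ell)}$, they imply
$$J_+\ge0.8J-O(\ell)/(\alpha\lambda)\ge J/2$$
for $C_2$ large. A uniformly chosen iterate is therefore good with probability at least $0.4$. ∎
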